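# Gradient Algorithms without Communication for Saddle Point Problems: Existence and Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the saddle point of a function in a generalized sector can be found by agents who each control one block of the variables, see only that block of the gradient, and exchange no messages. The algorithms are linear, time-invariant and of arbitrary order. For two agents, an algorithm exists for every well-posed sector, and it is obtained from one linear matrix inequality. For three agents, there are sectors of every condition number $\kappa>1$ for which none exists. For two scalar agents we determine the worst-case cost up to constant factors. The optimal rate is $1-\Theta(e^{-\pi^2\sqrt\kappa/4})$, and $\Theta(\sqrt\kappa)$ states are necessary and sufficient to converge at all. With communication, the gradient method has rate $(\kappa-1)/(\kappa+1)$.

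## I. Introduction

A gradient algorithm with constant coefficients is a linear controller whose plant is the gradient of the objective function. This viewpoint was developed in [8]. It led to the Triple Momentum Method [19], whose rate is optimal in high dimension [2], and to general synthesis procedures, see [10]. Gramlich, Ebenbauer and Scherer [3] extended it to the class $S(M,L)$ of functions whose curvature lies between two possibly indefinite matrices. They showed that a convergent algorithm exists whenever every function in the class has a critical point. Their algorithms mix all components of the gradient, and they leave distributed algorithms as an open direction.

Dynamics without such mixing are studied in game theory and decentralized control. Without auxiliary states they can fail to converge [5], and additional states can repair this [15]. The closest work is that of Toonsi and Shamma [18]. Using decentralized stabilization [20], they obtain local convergence for a given game and for games sufficiently near it. They also show that no such dynamics works for all games. This leaves open whether a prescribed class can be handled, and at what cost.

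In this paper we answer these questions for $S(M,L)$. First, we show that two agents never need to communicate, whatever the dimension and however the convex and concave directions lie relative to their variables. Second, we show that this fails for three agents, even for condition numbers arbitrarily close to one. Third, we find the worst-case optimal rate and order for two scalar agents. Convergence is exponentially slow in $\sqrt\kappa$, with the exact constant $\pi^2/4$ in the exponent, and the hardest functions are perturbations of the bilinear function $z_1z_2$. The convergence results are global and cover non-quadratic functions. The lower bounds hold for all linear time-invariant algorithms, independently of any Lyapunov function or multiplier.

## II. Problem statement and preliminary results

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, $\preceq$ for the Loewner order and $e_i$ for the unit vectors. With a number $\delta\in\,]0,1[$ we always associate

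$$\kappa=\frac{1+\delta}{1-\delta},\qquad \nu=\sqrt{1-\delta^2}=\frac{2\sqrt\kappa}{\kappa+1},\qquad \beta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

Then $\cosh\beta=1/\delta$ and $\tanh\beta=\nu$. The function

$$\tau(\lambda)=\log\frac{1+\lambda}{1-\lambda}$$

maps the unit disc conformally onto the strip $\Sigma=\{\zeta\in\mathbb C:|\operatorname{Im}\zeta|<\pi/2\}$.

### B. Problem statement

For symmetric $M\preceq L$, the class $S(M,L)$ consists of all $f\in C^1(\mathbb R^d)$ with

$$\tfrac12v^TMv\le f(z+v)-f(z)-\nabla f(z)^Tv\le\tfrac12v^TLv\qquad\forall z,v\in\mathbb R^d.$$

The pair $(M,L)$ is *well-posed* if $M$ and $L$ are non-singular and have the same inertia. This holds if and only if every $f\in S(M,L)$ has a critical point, which is then unique [3, Theorem 8]. In that case

$$\rho_{\rm grad}:=\rho\big((L+M)^{-1}(L-M)\big)<1,$$

and the gradient method $z\mapsto z-2(L+M)^{-1}\nabla f(z)$ converges at every rate above $\rho_{\rm grad}$ [3, Lemma 3, Proposition 6]. The *condition number* of the pair is the number $\kappa$ belonging to $\delta=\rho_{\rm grad}$.

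Now split $z\in\mathbb R^d$ into $m$ blocks of sizes $d_1,\dots,d_m$, one for each agent. The algorithm

$$x_{k+1}=Ax_k+B\nabla f(z_k),\qquad z_k=Cx_k \tag{1}$$

is *decentralized* if $A,B,C$ are block diagonal, with real blocks $A_i,B_i,C_i$ of sizes $n_i\times n_i$, $n_i\times d_i$ and $d_i\times n_i$. Its order is $n=n_1+\dots+n_m$. The matrices $M$ and $L$ may be used in the design, but at run time each agent sees only its own block of the gradient.

**Problem 1.** Given $M\preceq L$, find a decentralized algorithm (1) and a rate $\rho\in\,]0,1[$ with the following property. For each $f\in S(M,L)$ there are $x_f^*$ and $c_f$ such that $\nabla f(Cx_f^*)=0$ and

$$\|x_k-x_f^*\|\le c_f\rho^k\|x_0-x_f^*\|\qquad\forall x_0\in\mathbb R^n,\ k\in\mathbb N_0.$$

For $m=1$ this is the design problem of [3]. We denote the infimum of the rates of all solutions by $\rho_{\rm dec}$, and the smallest order of a solution by $n_{\rm dec}$.

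### C. A normal form for the class $S(M,L)$

**Definition 1 (Frames).** A *$\delta$-frame* for $(M,L)$ is a pair $(T,J)$ with $T$ non-singular, $J=J^T=J^{-1}$ and

$$T^T(J-\delta I)T\prec M\preceq L\prec T^T(J+\delta I)T.$$

**Lemma 2 (Normal form).** *A well-posed pair has a $\delta$-frame for every $\delta\in\,]\rho_{\rm grad},1[$. For any $\delta$-frame and any $f\in S(M,L)$, the map $F(u)=JT^{-T}\nabla f(T^{-1}u)$ satisfies*

$$\|F(u)-F(u')-(u-u')\|\le\delta\|u-u'\|\qquad\forall u,u'\in\mathbb R^d. \tag{2}$$

Every $f\in S(M,L)$ is convex along $V_+=T^{-1}\ker(J-I)$ and concave along $V_-=T^{-1}\ker(J+I)$. Problem 1 is difficult because these subspaces need not be related to the blocks of the agents.

## III. Main results

### A. A class of algorithms with many time scales

Given a frame and a block diagonal matrix $X$, put $Y=JT^{-T}XT^{-1}$. We call $X$ *compatible* with the frame if it is non-singular and

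$$Y+Y^T\succeq0. \tag{3}$$

For $N\in\mathbb N$ let $c_j=\cos\frac{j\pi}{2N}$ and $s_j=\sin\frac{j\pi}{2N}$. We propose the following algorithm with states $x^1,\dots,x^N\in\mathbb R^d$:

$$\begin{aligned}z_k&=-(\nu X)^{-1}(x_k^1+\dots+x_k^N),\\ x_{k+1}^j&=x_k^j+4^{1-j}\big(\nu(c_j-c_{j-1})Xz_k+(s_j-s_{j-1})\nabla f(z_k)-x_k^j\big).\end{aligned} \tag{4}$$

It is decentralized because $X$ is block diagonal. It implements the classical method of continuity: the $j$-th time scale performs the $j$-th step of a deformation of $\nu Xz$ into $\nabla f(z)$. Geometrically spaced averages are also used, for damping, in [9].

**Proposition 3 (Convergence).** *Let $X$ be compatible with a $\delta$-frame, and let $\gamma=\max\{\|Y\|,\|Y^{-1}\|\}$. If $N\ge10\pi\gamma/\nu$, then (4) solves Problem 1 with $n=Nd$ and $\rho=1-\frac12 4^{-N}$.*

### B. Existence of decentralized algorithms

If $M$ and $L$ are definite, then $X=I$ or $X=-I$ is compatible for any number of agents. For saddle point problems the number of agents is decisive.

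**Theorem 4 (Two agents).** *Let $m=2$, with arbitrary block sizes. If $(M,L)$ is well-posed and $\delta\in\,]\rho_{\rm grad},1[$, then there are a $\delta$-frame and a symmetric block diagonal $X$ for which (3) holds strictly. Consequently, Problem 1 is solvable if and only if $(M,L)$ is well-posed.*

The proof shows that any frame will do after an arbitrarily small perturbation. The synthesis then consists of solving (3), which is a linear matrix inequality in $X$.

Our negative results concern scalar agents, that is, $d_i=1$ for all $i$. For these, define the real polynomials

$$p_i(\lambda)=\det(I-\lambda A_i),\qquad q_i(\lambda)=-\lambda\,p_i(\lambda)\,C_i(I-\lambda A_i)^{-1}B_i$$

of degree at most $n_i$, and let $P=\operatorname{diag}(p_i)$, $Q=\operatorname{diag}(q_i)$.

**Lemma 5 (Conditions imposed by quadratic functions).** *If an algorithm with scalar agents solves Problem 1 with rate $\rho$, then $P(0)=I$, $Q(0)=0$, $P(1)=0$ and*

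$$\chi_H(\lambda):=\det\big(P(\lambda)+Q(\lambda)H\big)\ne0\qquad\text{for }|\lambda|<1/\rho,\ \ M\preceq H\preceq L. \tag{5}$$

**Theorem 6 (Three agents).** *Let $d=m=3$. For every $\delta\in\,]0,1[$ there is a well-posed pair with $\rho_{\rm grad}=\delta$ for which Problem 1 has no solution, of any order and any rate.*

The pair is given in Section IV-B. The obstruction is a negative Niederlinski index [12]. In integral control, this index is known to rule out tolerance to loop failures [4], [11]. Here no loop fails, but the sector contains, for each agent, a Hessian that isolates that agent.

### C. Optimal rate and order

The next theorem quantifies the cost of Theorem 4. The extremal pair is

$$M=\begin{pmatrix}-\delta&1\\1&-\delta\end{pmatrix},\qquad L=\begin{pmatrix}\delta&1\\1&\delta\end{pmatrix}, \tag{6}$$

for which $\rho_{\rm grad}=\delta$. Its class consists of the functions $z_1z_2+g(z_1,z_2)$ with $\delta$-Lipschitz gradient $\nabla g$.

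**Theorem 7 (Optimal rate and order).** *Let $d=m=2$ and $\delta\in\,]0,1[$.*

*i) Every well-posed pair of indefinite matrices with $\rho_{\rm grad}\le\delta$ satisfies*

$$\tau(\rho_{\rm dec})\le\frac{\pi^2}{2\beta},\qquad n_{\rm dec}\le2\lceil32\sqrt\kappa\,\rceil.$$

*ii) The pair (6) satisfies*

$$\tau(\rho_{\rm dec})\ge\frac{\pi^2}{2\beta}-2\pi,\qquad n_{\rm dec}\ge\frac{\kappa-1}{\pi^2\sqrt\kappa}.$$

*These lower bounds hold even if convergence is required only for quadratic functions.*

We have $\sqrt\kappa-1\le2/\beta\le\sqrt\kappa$ and $e^{-\tau(\rho)}\le1-\rho\le2e^{-\tau(\rho)}$. Hence the worst case among the pairs in i) is

$$1-\rho_{\rm dec}=\Theta\big(e^{-\pi^2\sqrt\kappa/4}\big),\qquad n_{\rm dec}=\Theta(\sqrt\kappa).$$

To prove ii), we associate with any algorithm a holomorphic function that must make a half turn inside the thin annulus $e^{-\beta}\le|\phi|<1$. The following two lemmas show that this takes a long interval and a high degree.

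**Lemma 8 (Slow winding).** *Let $\phi$ be holomorphic on $\Sigma$, with $|\phi|<1$ on $\Sigma$ and $|\phi|\ge e^{-\beta}$ on $\mathbb R$. If $t>0$ and $\phi(0)>0>\phi(t)$, then $t\ge\pi^2/(2\beta)-2\pi$.*

**Lemma 9 (Slowly varying rational functions).** *Let $R(\zeta)$ be a real rational function of $e^\zeta$ of degree at most $n$, with $|R'|\le\nu$ on $[0,t]$. Then $|R(t)-R(0)|\le\pi^2\nu n$.*

Lemma 9 uses a rank argument familiar from the theory of Hankel operators [13]. The use of conformal maps and hyperbolic distances goes back to gain margin optimization [7], and it was applied to gradient algorithms in [21]. In the gain margin problem, one scalar transfer function ranges over a planar domain. Here the agents have two independent transfer functions, and $\phi$ reduces them to one.

### D. Comparison to other approaches

The negative result of [18] uses three-player games in which a payoff scaling tends to zero or infinity. In Theorem 6 the Hessians form a compact convex set of non-singular matrices, on which the centralized gradient method is as fast as we please.

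The optimistic gradient method is decentralized and time-invariant. Its convergence theory under a weak Minty condition [1] requires the product of the Minty parameter and the Lipschitz constant to be below an absolute constant. For the class (6), this product is of order $\kappa-1$. Theorem 7 covers every $\kappa$, and it shows that no method (1) of fixed order without communication can do so.

Time invariance is essential for the negative results. Alternating descent and ascent steps need no communication [16], and they converge globally and linearly whenever $\nabla f$ is bi-Lipschitz [17]. This includes every well-posed sector. On the quadratic functions in the class (6), two steps of sizes $\pm1/(1+\delta)$ contract by $\|I-H^2/(1+\delta)^2\|\le1-\kappa^{-2}$. Theorem 7 thus gives an exponential gap between period one and period two. That periodic controllers can be more robust than time-invariant ones is known from [6].

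## IV. Examples and numerical results

### A. Convergence rates

The table evaluates the bounds of Theorem 7 for the pair (6), rounded outwards.

| $\kappa$ | $1-\rho_{\rm grad}$ | $1-\rho_{\rm dec}$ is at least | $1-\rho_{\rm dec}$ is at most |
|---|---|---|---|
| 25 | $0.077$ | $1.0\cdot10^{-5}$ | $5.6\cdot10^{-3}$ |
| 100 | $0.020$ | $4.1\cdot10^{-11}$ | $2.3\cdot10^{-8}$ |
| 400 | $0.005$ | $7.7\cdot10^{-22}$ | $4.2\cdot10^{-19}$ |

If the agents owned $z_1+z_2$ and $z_1-z_2$ instead, gradient descent-ascent would achieve $\rho_{\rm grad}$ without communication.

For (6), the algorithms behind the rate in Theorem 7 i) approximate the transfer functions

$$\mp\frac1\nu\tan\Big(\frac\beta\pi\log\frac{1+\rho_0\lambda}{1-\rho_0\lambda}\Big),\qquad\rho_0=\tanh\frac{\pi^2}{4\beta},$$

from each agent's gradient to its iterate, where $\lambda$ is the unit delay. The same proof gives the same rate for $z_1^Tz_2+g(z_1,z_2)$ with vector blocks of any size.

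The lower bounds also occur for all block sizes. To see this, give the agents further coordinates $z'$ on which $M$ and $L$ equal the identity. For $f(z)+\frac12\|z'\|^2$, the additional gradient components are linear in the agent's own state and can be absorbed into $A_i$.

### B. A sector without a decentralized algorithm

With $\varepsilon=\delta/3$, let

$$T=\begin{pmatrix}1&1&1\\-\varepsilon&0&\varepsilon\\\varepsilon^2&0&\varepsilon^2\end{pmatrix},\qquad J=\begin{pmatrix}0&0&-1\\0&1&0\\-1&0&0\end{pmatrix},\qquad\begin{aligned}M&=T^T(J-\delta I)T,\\ L&=T^T(J+\delta I)T.\end{aligned} \tag{7}$$

This is the pair in Theorem 6. For $\delta=10^{-3}$ the centralized gradient method gains three digits per step, while three agents without communication have no convergent algorithm (1).

## V. Conclusion

We studied time-invariant gradient algorithms for generalized sectors when the agents cannot communicate. Well-posedness guarantees an algorithm for two agents, but not for three. For two scalar agents, the worst-case rate and order were found up to constant factors.

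Two questions remain open. The first is the optimal worst-case rate for two agents with vector blocks, where our general upper bound depends on $\gamma$ as well as on $\kappa$. The second is the exact constant in front of $e^{-\pi^2\sqrt\kappa/4}$.

## Appendix

### A. Proof of Lemma 2

Let $H_0=(L+M)/2$. Choose $E\succ(L-M)/2$ so close to $(L-M)/2$ that $\rho(H_0^{-1}E)<\delta$. Diagonalize simultaneously, $E=S^TS$ and $H_0=S^T\Lambda S$, so that $|\Lambda|\succ I/\delta$. For $T=|\Lambda|^{1/2}S$ and $J=\operatorname{sign}\Lambda$ we get $H_0=T^TJT$ and $E\prec\delta T^TT$. Hence $(T,J)$ is a $\delta$-frame.

For any $\delta$-frame, $g(u)=f(T^{-1}u)-\frac12u^T(J-\delta I)u$ belongs to $S(0,2\delta I)$. Cocoercivity [3, Lemma 2] gives

$$\|\nabla g(u)-\nabla g(u')\|^2\le2\delta\,(\nabla g(u)-\nabla g(u'))^T(u-u').$$

Completing the square shows that $\nabla g(u)-\delta u=J(F(u)-u)$ is $\delta$-Lipschitz. ∎

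### B. Proof of Proposition 3

Put $u=Tz$ and multiply all states by $JT^{-T}$. Define

$$\Phi_j(u)=\nu c_jYu+s_jF(u),\qquad E_j=\Phi_j-\Phi_{j-1},\qquad\eta_j=4^{1-j}.$$

Then (4) reads $\Phi_0(u)=-\sum_jx^j$ and $x^{j+}=x^j+\eta_j(E_j(u)-x^j)$, where $+$ marks the next iterate.

*Step 1 (small increments).* We show that

$$\|E_j(u)-E_j(u')\|\le\tfrac14\|\Phi_i(u)-\Phi_i(u')\|\qquad\text{for all }i,j,u,u'. \tag{8}$$

For $u\neq u'$ and $t\in[0,\pi/2]$ let

$$v=\frac{u-u'}{\|u-u'\|},\qquad w=\frac{F(u)-F(u')}{\|u-u'\|},\qquad\xi_t=\nu\cos t\;Yv+\sin t\;w.$$

By (2), $\mu:=(\nu^2+\|w\|^2)^{1/2}$ satisfies $\mu^2\le2v^Tw$. In particular $\nu\le\mu\le2$. By (3), $\|\xi_t\|\ge v^T\xi_t\ge\frac12\mu^2\sin t$. Therefore

$$\sin t\le\frac{2\|\xi_t\|}{\nu\mu},\qquad\cos t\,\|Yv\|\le\frac{\|\xi_t\|+\mu\sin t}{\nu}\le\Big(1+\frac2\mu\Big)\frac{\|\xi_t\|}{\nu}\le\frac{4\|\xi_t\|}{\nu\mu}.$$

Adding the squares gives $\|\xi_t\|\ge\frac15\nu\mu\min\{1,\|Yv\|\}$. On the other hand, $\|\partial_t\xi_t\|\le\mu\max\{1,\|Yv\|\}$. So the ratio of the two norms in (8) is at most $\frac\pi{2N}\cdot\frac{5\gamma}\nu\le\frac14$.

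*Step 2 (Lyapunov function).* The map $\Phi_0=\nu Y$ is invertible, and $\Phi_j\circ\Phi_{j-1}^{-1}$ is the identity plus a contraction by (8). By induction, every $\Phi_j$ is a bi-Lipschitz bijection. For a state $x$, define $u^0,\dots,u^N$ and $r^1,\dots,r^N$ by

$$\Phi_j(u^j)=-\sum_{i>j}x^i,\qquad r^j=x^j-E_j(u^j),$$

and set $V=\max_j2^{-j}\|r^j\|$. Here $u^0$ is the current query point, and $u^N=u^*$ is the zero of $F=\Phi_N$. The definitions give

$$\Phi_{j-1}(u^{j-1})-\Phi_{j-1}(u^j)=-r^j. \tag{9}$$

Let $x^*$ have the components $E_j(u^*)$. At $x^*$ all $u^j$ equal $u^*$, so $V$ vanishes there. Since $V$ is Lipschitz, it is bounded by a multiple of $\|x-x^*\|$. Conversely, (9) bounds every $\|u^j-u^*\|$, and hence $\|x-x^*\|$, by a multiple of $V$.

*Step 3 (decrease).* By (8) and (9),

$$\|E_j(u^0)-E_j(u^j)\|\le\tfrac14\sum_{i\le j}\|r^i\|\le\tfrac12\,2^jV.$$

Since $x^{j+}-x^j=\eta_j(E_j(u^0)-E_j(u^j)-r^j)$, we get $\|x^{j+}-x^j\|\le\frac32\eta_j2^jV$. Using (8) again,

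$$\|E_j(u^{j+})-E_j(u^j)\|\le\tfrac14\sum_{i>j}\tfrac32\eta_i2^iV\le\tfrac38\eta_j2^jV.$$

Finally,

$$r^{j+}=(1-\eta_j)r^j+\eta_j\big(E_j(u^0)-E_j(u^j)\big)-\big(E_j(u^{j+})-E_j(u^j)\big),$$

so $2^{-j}\|r^{j+}\|\le(1-\eta_j/8)V$. Hence $V^+\le(1-\frac124^{-N})V$. ∎

### C. Proof of Theorem 4

*Step 1 (choice of the frame).* Take a $\delta$-frame and basis matrices $U_\pm$ of $V_\pm$. Let $D_\omega=\operatorname{diag}(I_{d_1},\omega I_{d_2})$. The polynomial $g(\omega)=\det(D_\omega U_+\ \ U_-)$ is non-zero at $\omega=1$. Hence there are real numbers $r$ arbitrarily close to $1$ such that $g$ has no zero of modulus $r$.

Replace $T$ by $T(U_+\ \ U_-)(D_rU_+\ \ U_-)^{-1}$. For $r$ near $1$ this still gives a $\delta$-frame, and its subspaces are $D_rV_+$ and $V_-$. We may therefore assume that $g(\omega)\ne0$ for $|\omega|=1$.

*Step 2 (separation).* We claim that some symmetric block diagonal $X$ satisfies $U_+^TXU_+\succ0$ and $U_-^TXU_-\prec0$. The argument follows the proof of the KYP lemma in [14].

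If the claim fails, the separating hyperplane theorem gives $Z_\pm\succeq0$, not both zero, such that $U_+Z_+U_+^T$ and $U_-Z_-U_-^T$ have the same two diagonal blocks. Their traces agree, so both are non-zero. Factor them as $G_\pm G_\pm^T$ with $G_\pm\in\mathbb R^{d\times d}$. The columns of $G_\pm$ lie in $V_\pm$.

The block rows satisfy $G_{-,i}G_{-,i}^T=G_{+,i}G_{+,i}^T$ for $i=1,2$. Hence $G_{-,i}=G_{+,i}O_i$ with orthogonal $O_i$. After replacing $G_-$ by $G_-O_1^T$, we may assume $O_1=I$. The eigenvectors of $O_2$ span $\mathbb C^d$, so there is a vector $v$ with $O_2v=\omega v$, $|\omega|=1$ and $G_+v\ne0$. Then $G_-v=D_\omega G_+v$. This implies $g(\omega)=0$, a contradiction.

*Step 3.* Let $\Pi_\pm=(I\pm J)/2$ and $\tilde X=T^{-T}XT^{-1}$. By Step 2,

$$Y+Y^T=J\tilde X+\tilde XJ=2\big(\Pi_+\tilde X\Pi_+-\Pi_-\tilde X\Pi_-\big)\succ0.$$

In particular $X$ is non-singular, and Proposition 3 solves Problem 1. Conversely, if Problem 1 is solvable, then every $f\in S(M,L)$ has a critical point, so the pair is well-posed. ∎

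### D. Proof of Lemma 5

The values at $\lambda=0$ are clear. For $A_H=A+BHC$, the standard feedback formulas give

$$\det(I-\lambda A_H)=\chi_H(\lambda),\qquad\lambda C(I-\lambda A_H)^{-1}B=-(P+QH)^{-1}Q.$$

Apply the algorithm to $f(z)=\frac12z^THz+b^Tz$. Taking $x_0=x_f^*$ shows that $x_f^*$ is a fixed point. Hence $x_k-x_f^*=A_H^k(x_0-x_f^*)$, so $\rho(A_H)\le\rho$. This proves (5).

Moreover, $x_f^*=(I-A_H)^{-1}Bb$ and $HCx_f^*=-b$ for every $b$. Thus $(P(1)+Q(1)H)^{-1}Q(1)=H^{-1}$, which means $P(1)=0$. ∎

### E. Proof of Theorem 6

In (7), $J$ has the eigenvalues $1,1,-1$. So the pair is well-posed, $\rho_{\rm grad}=\delta$ and $\det M<0$. The vectors

$$y_1=(0,\varepsilon,-1)^T,\qquad y_2=(\varepsilon^2,0,-1)^T,\qquad y_3=(0,-\varepsilon,-1)^T$$

satisfy $T^Ty_i=h_ie_i$ with $(h_1,h_2,h_3)=\varepsilon^2(-2,1,-2)$. They also satisfy $\|y_i-JTe_i\|\le3\varepsilon\le\delta\|Te_i\|$.

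A suitable multiple $\Delta_i$ of a reflection therefore has $\|\Delta_i\|\le\delta$ and $(J+\Delta_i)Te_i=y_i$. The symmetric matrix $H_i=T^T(J+\Delta_i)T$ lies between $M$ and $L$, and $H_ie_i=h_ie_i$.

Suppose that Problem 1 has a solution. Since $(P+QH_i)e_i=(p_i+h_iq_i)e_i$, condition (5) shows that $p_i+h_iq_i$ has no zero in $[0,1]$. Hence the real function

$$\frac{\det(P+QM)}{\prod_{i=1}^3(p_i+h_iq_i)}$$

is continuous and non-zero on $[0,1]$. By Lemma 5 it equals $1$ at $\lambda=0$, and it equals $\det M/(h_1h_2h_3)<0$ at $\lambda=1$. This is a contradiction. ∎

### F. Proof of Theorem 7 i)

We assume $\rho_{\rm grad}<\delta$, and prove the rate bound and $n_{\rm dec}\le2\lceil10\pi/\nu\rceil$. The case $\rho_{\rm grad}=\delta$ follows by approaching $\delta$ from above, because $\beta$ and $\nu$ are continuous and $10\pi/\nu<32\sqrt\kappa$.

*Step 1 (order).* Take a $\delta$-frame. Since the pair is indefinite, $J$ is a reflection. The diagonal matrices form a two-dimensional space, so there is a diagonal $X\ne0$ for which $\tilde X=T^{-T}XT^{-1}$ has trace zero. Scale $X$ so that $\tilde X$ is a reflection and $\operatorname{tr}(J\tilde X)\ge0$.

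Then $Y=J\tilde X$ is a rotation with eigenvalues $a\pm ib$, where $a,b\ge0$ and $a^2+b^2=1$. So $X$ is compatible with $\gamma=1$, and Proposition 3 gives the bound on $n_{\rm dec}$.

*Step 2 (a scalar filter).* Define $\rho_0$ by $\tau(\rho_0)=\pi^2/(2\beta)$. We construct holomorphic functions $p,q$ on $|\lambda|<1/\rho_0$ with real Taylor coefficients and

$$q(0)=0,\qquad p(1)=0,\qquad|p+(a\pm ib)q|>\delta|q|. \tag{10}$$

Let $\sigma=b^2-\delta^2$ and

$$\mathsf c(\theta)=\cos(\sqrt\sigma\,\theta),\qquad\mathsf s(\theta)=\sin(\sqrt\sigma\,\theta)/\sqrt\sigma,$$

with $\mathsf s(\theta)=\theta$ if $\sigma=0$. For either sign of $\sigma$, these are entire functions with real coefficients, and $\mathsf c^2+\sigma\mathsf s^2=1$. For real $y$ put $S(y)=-i\,\mathsf s(iy)$ and $h(y)=\mathsf c(iy)-bS(y)$. The addition theorems, applied to $\theta-\bar\theta$, give

$$|\mathsf c(\theta)\pm ib\,\mathsf s(\theta)|^2-\delta^2|\mathsf s(\theta)|^2=h(\pm2\operatorname{Im}\theta). \tag{11}$$

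The quotients $\mathsf s/(\mathsf c-a\mathsf s)$ and $S/h$ vanish at zero. They solve the Riccati equations $k'=1+2ak+\nu^2k^2$ and $k'=1+2bk+\delta^2k^2$, respectively. Their escape times are the first positive zeros $\theta_0$ of $\mathsf c-a\mathsf s$ and $y_0$ of $h$. Since $a\ge0$ and $b\le1$,

$$\theta_0=\int_0^\infty\frac{dk}{1+2ak+\nu^2k^2}\le\frac\pi{2\nu},\qquad y_0\ge\int_0^\infty\frac{dk}{1+2k+\delta^2k^2}=\frac\beta\nu.$$

On $[0,y_0[$ we have $S\ge0$, and thus $h(-y)\ge h(y)>0$. Now set

$$\theta(\lambda)=\theta_0\frac{\tau(\rho_0\lambda)}{\tau(\rho_0)},\qquad p=(\mathsf c-a\mathsf s)\circ\theta,\qquad q=\mathsf s\circ\theta.$$

Then $|2\operatorname{Im}\theta|<\pi\theta_0/\tau(\rho_0)\le\beta/\nu$, and (10) follows from (11).

*Step 3 (rate).* Fix $\rho\in\,]\rho_0,1[$. Replace $p$ and $q$ by Taylor polynomials of high degree $\ell$, and subtract from the first its value at $1$. Then (10) still holds on the compact disc $|\lambda|\le1/\rho$. With the coefficients $p^{(j)},q^{(j)}$ of these polynomials, consider

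$$\sum_{j=0}^\ell p^{(j)}z_{k-j}+X^{-1}\sum_{j=1}^\ell q^{(j)}\nabla f(z_{k-j})=0.$$

By (10), $p^{(0)}\ne0$. So this is a decentralized algorithm (1), whose state stores the last $\ell$ iterates and gradients. Because $p(1)=0$, the critical point $z_f^*$ together with zero gradients forms a fixed point $x_f^*$.

Let $u_k=T(z_k-z_f^*)$ and write $JT^{-T}\nabla f(z_k)=u_k+w_k$. By (2), $\|w_k\|\le\delta\|u_k\|$. The generating series satisfy

$$(pY+qI)\,\hat u=\hat r-q\,\hat w,$$

where the polynomial $\hat r$ depends linearly on $x_0-x_f^*$. Since $Y$ is a rotation, the singular values of $pY+qI$ are $|p+(a\pm ib)q|$. By (10), this matrix is invertible on $|\lambda|\le1/\rho$, and $\|q(pY+qI)^{-1}\|\le\alpha/\delta$ there for some $\alpha<1$.

Put $\|u\|_K^2=\sum_{k=0}^K\rho^{-2k}\|u_k\|^2$. Causality and Parseval's identity give

$$\|u\|_K\le c\,\|x_0-x_f^*\|+\alpha\|u\|_K$$

with $c$ independent of $K$. Hence $\|u_k\|\le\frac c{1-\alpha}\rho^k\|x_0-x_f^*\|$, and the algorithm has rate $\rho$. ∎

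### G. Proof of Theorem 7 ii)

Consider a solution of Problem 1 for (6), with rate $\rho$ and order $n$.

*Step 1 (a circle of Hessians).* For real $\vartheta$, the matrix

$$H_\vartheta=\frac\nu{1+\delta\cos\vartheta}\begin{pmatrix}\delta\sin\vartheta&\nu\\\nu&-\delta\sin\vartheta\end{pmatrix}$$

has spectral distance $\delta$ from $H_c=(L+M)/2$, so it lies between $M$ and $L$. Put

$$g_0=p_1p_2-\nu^2q_1q_2,\qquad g_\pm=(p_1\pm i\nu q_1)(p_2\mp i\nu q_2).$$

From $\chi_H=p_1p_2+H_{11}q_1p_2+H_{22}p_1q_2+q_1q_2\det H$ we obtain

$$(1+\delta\cos\vartheta)\,\chi_{H_\vartheta}=g_0+\tfrac\delta2\big(g_+e^{-i\vartheta}+g_-e^{i\vartheta}\big). \tag{12}$$

Multiplying out also gives

$$g_+g_-=g_0^2+\nu^2(q_1p_2+p_1q_2)^2. \tag{13}$$

Moreover $g_0=\chi_{\nu H_c}$ and $1-\nu\le\delta$. By (5), the functions $w_\pm=\delta g_\pm/g_0$ are therefore holomorphic on $|\lambda|<1/\rho$. Lemma 5 gives $w_\pm(0)=\delta$ and $w_\pm(1)=-\delta$.

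*Step 2 (the function $\phi$).* By (5) and (12), the equation

$$w_-(\lambda)\,\phi^2-2\phi+w_+(\lambda)=0$$

has no root of the form $\phi=-e^{i\vartheta}$. At $\lambda=0$ its roots are $e^{\pm\beta}$. By the argument principle, it has exactly one root $\phi(\lambda)$ in the open unit disc for every $|\lambda|<1/\rho$. This root is simple, so it depends holomorphically on $\lambda$.

For real $\lambda$ we have $w_-=\bar w_+$, and (13) gives $|w_+|\ge\delta$. Also $|w_+|<1$, since otherwise both roots would have modulus one. Thus, on the real axis,

$$\phi=\frac{w_+}{1+\sqrt{1-|w_+|^2}},\qquad w_+=\frac{2\phi}{1+|\phi|^2},\qquad|\phi|\ge\frac\delta{1+\nu}=e^{-\beta}. \tag{14}$$

*Step 3 (rate).* Pass to the variable $\zeta=\tau(\rho\lambda)\in\Sigma$. The points $\lambda=0$ and $\lambda=1$ become $\zeta=0$ and $\zeta=\tau(\rho)$. There $\phi$ equals $e^{-\beta}$ and $-e^{-\beta}$, respectively. Lemma 8 yields $\tau(\rho)\ge\pi^2/(2\beta)-2\pi$.

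*Step 4 (order).* The real rational function $R=(w_++w_-)/2$ has degree at most $n$ in $\lambda$, and hence in $e^\zeta$. For real $\zeta$, the Schwarz–Pick lemma gives $|\phi'(\zeta)|\le(1-|\phi|^2)/2$. The real derivative of $\phi\mapsto2\phi/(1+|\phi|^2)$ has norm $2/(1+|\phi|^2)$. By (14),

$$|R'(\zeta)|\le\frac{1-|\phi|^2}{1+|\phi|^2}\le\tanh\beta=\nu.$$

Since $R$ moves from $\delta$ to $-\delta$, Lemma 9 gives $n\ge2\delta/(\pi^2\nu)=(\kappa-1)/(\pi^2\sqrt\kappa)$. ∎

### H. Proof of Lemma 8

We may assume $\beta<\pi/2$, since otherwise the claim is trivial. If $\phi(\xi+i\eta)=0$, the Schwarz–Pick lemma gives $e^{-\beta}\le|\phi(\xi)|\le\tan(|\eta|/2)$. So $\phi$ has no zeros for

$$|\eta|<h:=2\arctan e^{-\beta},$$

and $h\ge\pi/2-\beta$. Hence $U(\zeta)=-\log|\phi(2h\zeta/\pi)|$ is positive and harmonic on $\Sigma$, with $U\le\beta$ on $\mathbb R$.

The Herglotz representation, transferred to $\Sigma$, provides non-negative measures $\mu_\pm$ and constants $c_\pm\ge0$ with

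$$U(\xi+i\eta)=\sum_\pm\Big(c_\pm e^{\pm\xi}\cos\eta+\int_{\mathbb R}\frac{\cos\eta\;d\mu_\pm(s)}{\cosh(\xi-s)\mp\sin\eta}\Big).$$

Boundedness on $\mathbb R$ forces $c_\pm=0$. With $\mu=\mu_++\mu_-$ we obtain, for real $\xi$,

$$U(\xi)=\int\operatorname{sech}(\xi-s)\,d\mu(s),\qquad|\partial_\eta U(\xi)|\le\int\operatorname{sech}^2(\xi-s)\,d\mu(s).$$

To compare the two kernels, let $\alpha=\arcsin(\tanh\xi)$. Then

$$\Big|\int_0^\xi\big(\operatorname{sech}^2s-\tfrac2\pi\operatorname{sech}s\big)\,ds\Big|=\sin|\alpha|-\tfrac2\pi|\alpha|\le1-\tfrac2\pi|\alpha|\le\cos\alpha=\operatorname{sech}\xi.$$

By the Cauchy–Riemann equations, $|\partial_\eta U(\xi)|$ is the speed of the argument of $\phi(2h\xi/\pi)$. This argument changes by at least $\pi$ on $[0,\ell]$, where $\ell=\pi t/(2h)$. Fubini's theorem now gives

$$\pi\le\int_0^\ell|\partial_\eta U|\,d\xi\le\frac2\pi\int_0^\ell U\,d\xi+U(0)+U(\ell)\le\frac{\beta t}h+2\beta.$$

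Therefore $t\ge(\frac\pi2-\beta)(\frac\pi\beta-2)\ge\frac{\pi^2}{2\beta}-2\pi$. ∎

### I. Proof of Lemma 9

Consider the integral operator on $L^2(0,t)$ with the continuous symmetric kernel

$$k(\xi,s)=\frac{R(\xi)-R(s)}{2\sinh((\xi-s)/2)}=e^{(\xi+s)/2}\,\frac{R(\xi)-R(s)}{e^\xi-e^s}.$$

Write $R(\xi)=a(e^\xi)/b(e^\xi)$ with coprime polynomials of degree at most $n$. The quotient $(a(v)b(w)-a(w)b(v))/(v-w)$ is a polynomial of degree less than $n$ in each variable. Hence the operator has rank at most $n$. Its trace is $\int_0^tk(\xi,\xi)\,d\xi=R(t)-R(0)$.

Since $|R(\xi)-R(s)|\le\nu|\xi-s|$, Young's convolution inequality bounds its norm by

$$\nu\int_{\mathbb R}\frac{s\,ds}{2\sinh(s/2)}=\pi^2\nu.$$

The modulus of the trace is at most the rank times the norm, which proves the claim. ∎
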